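# Superexponential Approximation by Internally Positive Systems and Its Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The identification scheme of Khosravi and Smith rests on a density argument: adding a dominant mode $a\rho^t$, however small, makes a non-negative rational impulse response internally positive. We study how many states this costs. If a stable rational response is externally but not internally positive, we prove that its distance from the positive systems with $N$ states is at least $N^{-1600N}$ for infinitely many $N$. This bound is optimal up to the constant in the exponent. The distance is $\exp(-\Theta(N\log N))$ for the oscillatory example of Khosravi and Smith, at almost every frequency. The same holds for every response as above that has algebraic poles and eventually lies between two positive multiples of one exponential. In both cases, adding a dominant mode attains this rate, and the resulting system has minimal positive order $\Theta(\log(1/a)/\log\log(1/a))$. Finite impulse response models converge only exponentially.

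## I. Introduction

Models of concentrations, populations and stored heat should keep these quantities non-negative. A linear system is *externally positive* if its impulse response is non-negative, and *internally positive* if it has a realization with non-negative matrices [2]. The second property is stronger, and the difference depends on the arguments of the poles [3]–[6].

Khosravi and Smith [1] identify internally positive systems by writing the impulse response as a dominant mode $a\rho^t$ plus a faster residual. They justify this form by a density theorem [1, Thm. 7], proved by adding such a mode with small $a$. The same proof approximates every stable, rational, externally positive response, including their example of one with no positive realization. It gives no information on the number of states.

Minimal positive orders are known only in special cases [7], and deciding them is hard in general [8]. The algorithm of Czaja, Jaming and Matolcsi [11], built on [9], [10], stores samples in a delay line until the dominant mode outweighs the others. In our setting it uses a number of states proportional to $\log(1/a)$. Realizations in Markov form are unavailable when there are two positive poles [12]. The standard lower bounds use either the location of the poles [9], [13] or a zero sample of the response [11], [14], [15]. Neither kind grows as $a\to0$, because the poles stay fixed and all samples are positive. Tight lower bounds without zero samples are posed as an open problem in [11, Remark 4.2], where a perturbation of one third-order family is treated.

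This paper determines, for two classes of responses, how far the density argument can be improved. We prove a lower bound valid for all positive approximants, by removing their fast-growing states at a controlled cost. We then construct realizations that match it up to the constant in the exponent. They let the oscillation run on a block that grows slightly too fast, and cancel the excess with a chain of non-oscillating states.

## II. Notations

Sequences are real and indexed by $\mathbb Z_+$, and $\mathrm f_\rho=(\rho^t)_{t\ge0}$. A sequence $g$ is *rational* if $g_t=\sum_\mu P_\mu(t)\mu^t$ for large $t$, with finitely many distinct $\mu\neq0$ and non-zero polynomials $P_\mu$. These $\mu$ are its *poles*, and those of largest modulus are *dominant*.

For a matrix $A$, the spectral radius is $r(A)$ and the principal submatrix on an index set $J$ is $A_J$. The distance from $x$ to the nearest integer is $\langle x\rangle$. For $|\zeta|=1$, put
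$$\Delta_N(\zeta)=\min_{1\le q\le N}|\zeta^q-1|.$$
The positive constants $c,C$ may change between lines. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the response and on $\rho$, but not on $N$ or $a$.

## III. Approximation with Internal Positivity

**Definition 1.** The *positive order* $\operatorname{ord}(g)$ is the least $N$ such that $g_t=\mathbf cA^t\mathbf b$ for all $t\ge0$, with $A\in\mathbb R_+^{N\times N}$ and non-negative vectors $\mathbf b,\mathbf c$. It is infinite if no such realization exists.

Allowing a feedthrough term, as in [1], changes the order by at most one. Following [1], let $\underline{\mathscr P}$ be the set of non-negative rational sequences in $\ell^1$, and let $\mathscr P$ consist of those with finite positive order. We use three standard facts.

- **(P1)** The order is subadditive, and it is unchanged when $g_t$ is multiplied by $\alpha\beta^t$ with $\alpha,\beta>0$.
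- **(P2)** Prepending a non-negative sample costs at most one state.
- **(P3)** Each section $(g_{mt+j})_{t\ge0}$, $0\le j<m$, has order at most $\operatorname{ord}(g)$. If all $m$ sections have finite order, so does $g$.

For $p\in[1,\infty]$, define
$$E_{N,p}(g)=\inf\{\|g-\hat g\|_p:\ \hat g\in\ell^1,\ \operatorname{ord}(\hat g)\le N\}.$$

**Problem.** Given $g\in\underline{\mathscr P}\setminus\mathscr P$, find the decay of $E_{N,p}(g)$ as $N\to\infty$. For $\rho<1$ larger than the moduli of the poles of $g$, find the growth of $\operatorname{ord}(g+a\mathrm f_\rho)$ as $a\downarrow0$.

**Example** ([1, Sec. IV], after [3])**.** For $\beta\in(0,1)$ and irrational $\omega$, the response
$$g_t=\beta^t\big(1+\cos(2\pi\omega t)\big) \tag{1}$$
belongs to $\underline{\mathscr P}\setminus\mathscr P$.

## IV. Rates of Internally Positive Approximation

We rely on two published results.

**Theorem 1** ([4], [5]; see also [3], [6])**.** *Let $g$ be a non-negative rational sequence. If $\operatorname{ord}(g)<\infty$, then $\mu/|\mu|$ is a root of unity for each dominant pole $\mu$. If $g$ has no poles, or has a single dominant pole, positive and of any multiplicity, then $\operatorname{ord}(g)<\infty$.*

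**Theorem 2** (multiplicative form of [16, Thm. 3.1])**.** *Let $\zeta_1,\dots,\zeta_d$ be non-zero algebraic numbers. There is $C$ such that, for all $H\ge2$ and integers $|k_j|\le H$, the product $\prod_j\zeta_j^{k_j}$ either equals $1$ or differs from $1$ by at least $H^{-C}$.*

Our lower bound covers every response in the Problem.

**Theorem 3.** *Let $g\in\underline{\mathscr P}\setminus\mathscr P$. There are a pole $\mu$ of $g$ and $m\in\mathbb N$ such that $\zeta=(\mu/|\mu|)^m$ is not a root of unity and*
$$E_{N,\infty}(g)\ge\big(\Delta_N(\zeta)/N\big)^{800N}$$
*for all large $N$. In particular, $E_{N,\infty}(g)\ge N^{-1600N}$ for infinitely many $N$.*

The first upper bound requires a positivity margin.

**Assumption 1.** There is $\beta\in(0,1)$ with $0<\liminf_t\beta^{-t}g_t\le\limsup_t\beta^{-t}g_t<\infty$.

**Theorem 4.** *Let $g\in\underline{\mathscr P}$ satisfy Assumption 1, and let $\rho\in(\beta,1)$. There are numbers $a_N>0$ with $a_N^{1/N}\to0$ such that, for all large $N$,*
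$$\operatorname{ord}(g+a\mathrm f_\rho)\le N\qquad\text{for every }a\ge a_N. \tag{2}$$
*If the poles of $g$ are algebraic numbers, one can take $a_N=N^{-cN}$.*

The response (1) has no margin, and it needs a different construction.

**Theorem 5.** *For almost every $\omega$ and all $0<\beta<\rho<1$, the response (1) satisfies (2) with $a_N=N^{-N/50}$ for all large $N$.*

**Corollary 6.** *Suppose that either*

*i) $g$ is the response (1), with $\omega$ outside a fixed set of measure zero, or*

*ii) $g\in\underline{\mathscr P}\setminus\mathscr P$ has algebraic poles and satisfies Assumption 1.*

*Then, for every $p\in[1,\infty]$ and $\rho\in(\beta,1)$,*
$$\log\frac1{E_{N,p}(g)}=\Theta(N\log N),\qquad \operatorname{ord}(g+a\mathrm f_\rho)=\Theta\!\left(\frac{\log(1/a)}{\log\log(1/a)}\right),$$
*as $N\to\infty$ and $a\downarrow0$, respectively.*

*Proof.* The number $\zeta$ in Theorem 3 satisfies $\Delta_N(\zeta)\ge N^{-C}$ for large $N$. In case i), this holds because $\inf_{q\ge1} q^2\langle q\omega\rangle>0$ for almost every $\omega$, by the Borel–Cantelli lemma. In case ii), it follows from Theorem 2. Hence, if $N$ is large and $\operatorname{ord}(g+a\mathrm f_\rho)\le N$, then
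$$N^{-CN}\le E_{N,\infty}(g)\le E_{N,p}(g)\le \frac a{1-\rho}. \tag{3}$$
Theorems 4 and 5 allow $a=N^{-cN}$, which proves the first claim.

By (3), the order $N(a)$ of $g+a\mathrm f_\rho$ tends to infinity and satisfies $N(a)\log N(a)\ge c\log(1/a)$. By (2), $N(a)\le N$ for every large $N$ with $cN\log N\ge\log(1/a)$. These two bounds give the second claim. ∎

**Remark 1.** An explicit instance of case ii) is $g_t=2^{-t}(2+\cos\theta t)$ with $\cos\theta=3/5$. For this response and for (1), $g+a\mathrm f_\rho$ is strictly positive and has four simple poles that do not depend on $a$. In both cases of Corollary 6, the best finite impulse response of length $N$ has error $\Theta(\beta^N)$.

## V. Towards the Lower Bound

A non-negative matrix of moderate size cannot have an eigenvalue very close to $\zeta$ while its spectral radius is very close to $1$. An approximant can evade this obstruction through fast-growing states that are only weakly excited. The main task is to remove those states.

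Fix a rational sequence $\phi$ with poles in the closed unit disc. Write
$$\sum_t\phi_tz^t=\frac{P_0(z)}{Q_0(z)},\qquad Q_0(z)=\prod_{i=1}^n(1-\mu_iz),$$
where $P_0,Q_0$ are coprime and $\deg P_0\le n$. Some $\mu_i$ may be zero. Put $\bar N=N+n$.

For a sequence $u$, let $\|u\|_{[s]}=\max_{|z|=e^{-s}}|\sum_tu_tz^t|$. Inside the disc of convergence, this is non-increasing in $s$, and
$$\sup_t|u_t|e^{-st}\le\|u\|_{[s]}\le\sum_t|u_t|e^{-st}. \tag{4}$$
For a non-negative matrix $B$ of size at most $N$, and for $s>\max\{0,\log r(B)\}$, define the convex decreasing function
$$V_B(s)=2\sum_{t\ge1}\frac{n+\operatorname{tr}B^t}{t}e^{-st}-\bar Ns.$$

The next two lemmas are proved in the Appendix. The first is an inequality of Bernstein–Walsh type. The second is a weak quantitative form of Karpelevich's theorem [13].

**Lemma 7.** *Let $u$ have generating function $P(z)/\big(Q_0(z)\det(I-zB)\big)$ with $\deg P\le\bar N$. If $\max\{0,\log r(B)\}<s'<s$, then*
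$$\|u\|_{[s']}\le e^{V_B(s')-V_B(s)}\|u\|_{[s]}.$$

**Lemma 8.** *If $\lambda$ is an eigenvalue of a stochastic matrix of size at most $N$, and $|\zeta|=1$, then $\Delta_N(\zeta)^2\le2N(N+1)|\lambda-\zeta|$.*

In an exact positive realization, states that grow faster than the response can be deleted [6]. The following is an approximate version of that fact.

**Lemma 9.** *For each $S>0$ there is $\eta_0>0$ with the following property. Let $(A,\mathbf b,\mathbf c)$ be non-negative of size $N$, with*
$$r(A)\le e^S,\qquad|\mathbf cA^t\mathbf b-\phi_t|\le\varepsilon e^{St}\quad(t\ge0).$$
*For every $\eta\in(0,\eta_0/\bar N]$, there is an index set $J$ such that*
$$r(A_J)\le e^{7\bar N\eta},\qquad \big\|(\mathbf c_JA_J^t\mathbf b_J-\phi_t)_t\big\|_{[\log2]}\le2\varepsilon\,(2/\eta)^{255\bar N}.$$

*Proof.* Put $\Lambda=\log(2/\eta)$ and $T=\lceil5\Lambda/\eta\rceil$. Choose $\eta_0\le1/20$ so small that $\Lambda\ge S+3$. Then
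$$(1-e^{-\eta})^{-1}\le e^\Lambda,\qquad T\le e^{2\Lambda},\qquad 5\Lambda\le\eta T\le6\Lambda.$$

*Step 1: ordering the states.* Start from $I_0=\emptyset$. Obtain $I_k$ from $I_{k-1}$ by adding a state that makes $r(A_{I_k})$ as small as possible. The numbers $\sigma_k=\log r(A_{I_k})$, with $\sigma_0=-\infty$, are non-decreasing.

For $m\ge2$, let $J_m$ be the largest $I_k$ with $\sigma_k\le(m-2)\eta$. Let $u^{(m)}$ be the response of the subsystem on $J_m$, minus $\phi$. Define
$$X_m=\|u^{(m)}\|_{[m\eta]},\qquad V_m=V_{A_{J_m}},\qquad \lambda_m=V_m((m-1)\eta)-V_m(m\eta)\ge0.$$
Let $\bar m$ be the least integer with $(\bar m-2)\eta\ge S+1$. Then $J_{\bar m}$ contains all states, $\bar m\eta\le\Lambda$, and $X_{\bar m}\le2\varepsilon$ by (4).

*Step 2: few indices are costly.* Suppose that $B'$ is obtained from $B$ by deleting state $i$, and that $s>0$ satisfies $s\ge\log r(B)+\eta$. The identity $\sum_{t\ge1}\operatorname{tr}(B^t)z^t/t=-\log\det(I-zB)$ and Cramer's rule give
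$$V_B(s)-V_{B'}(s)=2\log\sum_{t\ge0}(B^t)_{ii}e^{-st}\le2\Lambda,$$
because $(B^t)_{ii}\le r(B)^t$. For the empty matrix, $V_\emptyset(\eta)\le2n\Lambda$. Each state is added only once, so
$$\sum_{m=2}^{\bar m}\lambda_m=V_2(\eta)+\sum_{m=3}^{\bar m}(V_m-V_{m-1})((m-1)\eta)-V_{\bar m}(\bar m\eta)\le3\bar N\Lambda. \tag{5}$$

Call $m\in[2,\bar m)$ *regular* if $\lambda_m\le\Lambda$ and $J_{m+4}=J_m$. The first condition fails at most $3\bar N$ times, by (5), and the second at most $4N$ times. Thus at most $7\bar N$ indices are irregular.

*Step 3: omitted states lie on short growing loops.* Fix a regular $m$, and write $J=J_m$ and $s=m\eta$. Let $i\notin J$. The choice of the sets $I_k$ and the equality $J_{m+4}=J$ imply $r(A_{J\cup\{i\}})>e^{s+2\eta}$.

Let $\theta_t$, $t\ge1$, be the total weight of the walks of length $t$ from $i$ to $i$ whose intermediate states lie in $J$. Put $K(\sigma)=\sum_t\theta_te^{-\sigma t}$. Then $K(s+2\eta)\ge1$. Otherwise, block inversion would give $I-e^{-s-2\eta}A_{J\cup\{i\}}$ a non-negative inverse, contradicting the lower bound on the spectral radius.

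The generating function of $\theta$ is $zA_{ii}+z^2A_{iJ}(I-zA_J)^{-1}A_{Ji}$. It has the form required in Lemma 7, with $B=A_J$. Convexity of $V_m$ therefore gives $K(s+\eta)\le e^\Lambda K(s+2\eta)$. So the terms with $t>T$ make up at most a fraction $e^{\Lambda-\eta T}\le\eta/2$ of $K(s+2\eta)$, and
$$\sum_{t=1}^T\theta_te^{-(s+\eta)t}\ge e^\eta(1-\eta/2)\ge1.$$
Choose a probability distribution on $\{1,\dots,T\}$ bounded by these summands. A renewal process with this step distribution surely visits $[T,2T)$. Hence
$$\sum_{q=T}^{2T-1}\big(A_{J\cup\{i\}}^q\big)_{ii}\,e^{-(s+\eta)q}\ge1. \tag{6}$$

*Step 4: comparing two indices.* Keep $m$ regular, and let $m<m'\le\bar m$. Put $w=m'-m$ and $d=u^{(m')}-u^{(m)}$. Then $d_t$ is the total weight of the input–output walks of length $t$ that stay in $J_{m'}$ but not in $J$.

At the first state $i\notin J$ of such a walk, insert a closed walk of length $q$ in $J\cup\{i\}$. For fixed $q$, the resulting walk determines both the original walk and the inserted one. By (6),
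$$d_t\le\sum_{q=T}^{2T-1}d_{t+q}\,e^{-(s+\eta)q}.$$
By (4), $d_te^{-st}\le X_m+e^{w\eta t}X_{m'}$ for all $t$. Applying this to each $d_{t+q}$ gives
$$d_te^{-st}\le Te^{-\eta T}\big(X_m+e^{3w\eta T}X_{m'}\big)\qquad(t<T).$$
Lemma 7 and (4) also give $|u^{(m)}_t|\le e^\Lambda X_me^{(s-\eta)t}$. Therefore
$$\begin{aligned}X_m&\le\sum_{t<T}\big(|u_t^{(m')}|+d_t\big)e^{-st}+\sum_{t\ge T}|u_t^{(m)}|e^{-st}\\ &\le\big(e^{(6w+2)\Lambda}+e^{(18w-1)\Lambda}\big)X_{m'}+\big(e^{-\Lambda}+e^{-3\Lambda}\big)X_m.\end{aligned}$$
Since $\Lambda\ge3$, the last term can be absorbed, and
$$X_m\le e^{18w\Lambda}X_{m'}. \tag{7}$$
When $w=1$, we have $J_{m+1}=J_m$, and Lemma 7 gives the alternative bound
$$X_m\le e^{\lambda_{m+1}}X_{m+1}. \tag{8}$$

*Step 5: chaining.* List the regular indices in increasing order, followed by $\bar m$. Use (8) for gaps of length one and (7) for longer gaps. A gap of length $w\ge2$ contains $w-1\ge w/2$ irregular indices, so the longer gaps have total length at most $14\bar N$.

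Since $(7\bar N+2)\eta\le9/20<\log 2$, a first regular index $m_1\le7\bar N+2$ exists, and $m_1\eta<\log2$. By (5),
$$X_{m_1}\le e^{(3+18\cdot14)\bar N\Lambda}X_{\bar m}\le2\varepsilon e^{255\bar N\Lambda}.$$
The set $J_{m_1}$ has the required properties. ∎

*Proof of Theorem 3.* Choose $m$ so that $\mu^m>0$ for every pole $\mu$ for which $\mu/|\mu|$ is a root of unity. By (P3), some section $(g_{mt+j})_t$ has infinite order. By Theorem 1, this section has a dominant pole $\mu^m$ that is not positive. Then $\zeta=(\mu/|\mu|)^m$ is not a root of unity. Passing to a section cannot increase $E_{N,\infty}$, so we may assume that $g$ itself has a dominant pole $\beta\zeta$, with $\beta\in(0,1)$.

Let $\hat g\in\ell^1$ have order at most $N$, and put $\varepsilon=\|g-\hat g\|_\infty$. In a positive realization of $\hat g$, delete the states lying on no input–output walk. The remaining matrix has bounded powers because $\hat g$ is bounded. Divide it by $\beta$ and pad it with zeros to size $N$. For large $N$, Lemma 9 applies with
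$$\phi_t=\beta^{-t}g_t,\qquad S=\log(1/\beta),\qquad\eta=\frac{\Delta^2}{100\bar N^3},\qquad\Delta=\Delta_N(\zeta).$$

Suppose that the resulting matrix $A_J$ has an eigenvalue $\lambda$ with $|\lambda-\zeta|<\eta$. This eigenvalue belongs to an irreducible diagonal block with Perron root $r'\in[1-\eta,e^{7\bar N\eta}]$. Thus $\lambda/r'$ is an eigenvalue of a stochastic matrix, and
$$|\lambda/r'-\zeta|\le|1-r'|+\eta\le15\bar N\eta.$$
Lemma 8 gives $\Delta^2\le30\bar N^3\eta<\Delta^2$, a contradiction. Hence $|\det(I-\bar\zeta A_J)|\ge\eta^N$.

Write the generating function of the error in Lemma 9 as $P/Q$, with $Q=Q_0\det(I-zA_J)$ and $\deg P\le\bar N$. Since $Q_0(\bar\zeta)=0$, we have
$$P(\bar\zeta)=-P_0(\bar\zeta)\det(I-\bar\zeta A_J),\qquad P_0(\bar\zeta)\ne0.$$
On $|z|=1/2$ we have $|Q|\le2^{\bar N}$, and the degree bound gives $|P(\bar\zeta)|\le2^{\bar N}\max_{|z|=1/2}|P|$. Consequently,
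$$|P_0(\bar\zeta)|\,\eta^N\le4^{\bar N}\cdot2\varepsilon\,(2/\eta)^{255\bar N}.$$
For large $N$, this implies $\varepsilon\ge(\eta/2)^{260N}$. Since $\Delta\to0$, we also have $\eta/2\ge(\Delta/N)^3$ for large $N$. The first claim follows.

Finally, write $\zeta=e^{2\pi\mathrm i\omega}$, and let $N+1$ be the denominator of a continued-fraction convergent of $\omega$. The best-approximation property gives $\langle q\omega\rangle\ge1/(2N+2)$ for $1\le q\le N$. Thus $\Delta\ge2/(N+1)\ge1/N$, which proves the second claim. ∎

## VI. Realizations Attaining the Rate

By (P1), we may divide all sequences by $\beta^t$. The added mode becomes $a\mathrm f_R$, where $R=\rho/\beta>1$.

### A. Slowly Varying Real Modes

A delay line uses one state per sample. For a slowly varying sequence, it can be run at a reduced speed $\gamma$. The next lemma combines the delay line of [9] with the uniformization familiar from phase-type distributions [17].

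**Lemma 10.** *Let $0<\gamma\le\min\{1,R-1\}$ and $w_t=\sum_{i=1}^3c_ir_i^t$, with real $c_i,r_i$ satisfying $|c_i|\le1$ and $|r_i-1|\le\gamma$. Put $\tilde r_i=1+(r_i-1)/\gamma$. If $\tilde w_l:=\sum_ic_i\tilde r_i^{\,l}\ge0$ for $0\le l<L$, then*
$$\operatorname{ord}(w+a\mathrm f_R)\le L+6\qquad\text{for all }a\ge3\Big(\frac{2\gamma}{R-1}\Big)^L.$$

*Proof.* Put $\tilde R=1+(R-1)/\gamma$, so that $0\le\tilde r_i\le2\le\tilde R$. After its first $L$ samples, the sequence $\tilde w_l+a\tilde R^l$ is a sum of three sequences $\alpha\tilde R^l+\xi r^l$. In each of them, $0\le r\le\tilde R$ and $\alpha=a\tilde R^L/3\ge2^L\ge|\xi|$. Each has the positive realization
$$\frac12\begin{bmatrix}\tilde R+r&\tilde R-r\\ \tilde R-r&\tilde R+r\end{bmatrix},\qquad\begin{bmatrix}\alpha+\xi\\ \alpha-\xi\end{bmatrix},\qquad\begin{bmatrix}1&0\end{bmatrix}.$$
By (P2), $\tilde w+a\mathrm f_{\tilde R}$ has a positive realization $(\tilde A,\mathbf b,\mathbf c)$ of size $L+6$. Replace $\tilde A$ by $(1-\gamma)I+\gamma\tilde A$. By the binomial theorem, each mode $x^l$ becomes $(1-\gamma+\gamma x)^t$, and the response becomes $w+a\mathrm f_R$. ∎

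### B. Responses with a Positivity Margin

*Proof of Theorem 4.* By Assumption 1, after multiplication by a positive constant we have
$$\beta^{-t}g_t=1+\psi_t+s_t.$$
Here $\psi$ is a linear combination of modes $\zeta_1^t,\dots,\zeta_d^t$ with $|\zeta_j|=1$ and $\zeta_j\ne1$, and the poles of $s$ lie in the open unit disc. If $\psi=0$, then $g\in\mathscr P$ by Theorem 1, and the claim is immediate. Assume $d\ge1$.

By almost periodicity, $\kappa:=\inf_t(1+\psi_t)$ equals $\liminf_t\beta^{-t}g_t$. Since $\psi$ has mean zero, $\kappa\in(0,1]$. Using (P2), discard finitely many samples so that $\kappa/2+s_t\ge0$ for all $t$. For any $r\ge1$,
$$\beta^{-t}g_t=\underbrace{(1-\kappa)r^t+\psi_t}_{y_t\ \ge\ 0}+\underbrace{1-\tfrac\kappa2-(1-\kappa)r^t}_{w_t}+\big(\tfrac\kappa2+s_t\big). \tag{9}$$
The last term has a fixed finite order by Theorem 1. We will choose $r$ close to $1$ so that $y$ has a small realization.

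Let $v_t=(\zeta_j^t)_j\in\mathbb C^d$. The closure $\mathcal G$ of $\{v_t\}$ is a compact group under entrywise multiplication. Define
$$h_M=\frac1M+\max_{u\in\mathcal G}\min_{0\le t<M}\|u-v_t\|_\infty,$$
so that $h_M\to0$.

Let $\ell$ be a non-zero real linear functional on the real span of $\mathcal G$, equipped with the maximum norm. Its Haar mean on $\mathcal G$ is zero, so $\max_{\mathcal G}\ell>0$. By compactness, $\|\ell\|\le C_1\max_{\mathcal G}\ell$, with $C_1$ independent of $\ell$.

Let $u$ be a maximizer. Choose $t<M$ with $v_t=ux$, where $x\in\mathcal G$ and $\|x-\mathbf 1\|_\infty\le h_M$. We have $\ell(u\bar x)\le\ell(u)$ and $|x_j+\bar x_j-2|=|x_j-1|^2$. Therefore
$$\ell(v_t)\ge\ell(u)+\ell(ux+u\bar x-2u)\ge(1-C_1h_M^2)\max_{\mathcal G}\ell.$$
For large $M$, the separation theorem places $(1-C_1h_M^2)v_{2M}$ in the convex hull of $v_0,\dots,v_{M-1}$. Thus there are $\alpha_t\ge0$ such that
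$$\zeta_j^{2M}=\sum_{t<M}\alpha_t\zeta_j^t\quad(1\le j\le d),\qquad\sum_{t<M}\alpha_t=(1-C_1h_M^2)^{-1}.$$

Let $r>1$ solve $r^{2M}=\sum_t\alpha_tr^t$. Then $r^M\le\sum_t\alpha_t$, so $r-1\le Ch_M^2/M$. The non-negative sequence $y$ satisfies the recurrence with coefficients $\alpha_t$. Its companion realization gives $\operatorname{ord}(y)\le2M$.

Apply Lemma 10 to $w$, with $\gamma=2L(r-1)/\kappa$. For $l<L$,
$$\tilde w_l\ge1-\tfrac\kappa2-(1-\kappa)e^{\kappa/2}\ge0.$$
If $M$ is large and $Lh_M^2/M$ is small, (9) now gives
$$\operatorname{ord}(g+a\mathrm f_\rho)\le2M+L+C\qquad\text{for }a\ge(CLh_M^2/M)^L. \tag{10}$$
Taking $M=L=\lfloor N/4\rfloor$ proves the first claim.

For algebraic poles, it remains to show that $h_M\le M^{-c}$ for large $M$. Fix $u\in\mathcal G$ and an integer $H\ge 2$, and put
$$F(v)=\prod_{j=1}^d\Big|\frac{1+v_j\bar u_j}2\Big|^{2H}=\sum_{\|k\|_\infty\le H}\theta_k\prod_j(v_j\bar u_j)^{k_j}\qquad(v\in\mathcal G).$$
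The $\theta_k$ are non-negative and sum to $1$, and $\theta_0\ge(2H+1)^{-d}$. If $\prod_j\zeta_j^{k_j}=1$, the corresponding term equals $\theta_k$ throughout $\mathcal G$. Summing geometric series for the other terms and using Theorem 2, we obtain
$$\frac1M\sum_{t<M}F(v_t)\ge(2H+1)^{-d}-\frac{2H^C}M.$$
With $H=\lfloor M^{c}\rfloor$ and $c$ small, the right side is at least $\frac12(2H+1)^{-d}$ for large $M$. On the other hand, $F(v)\le\exp(-H\|v-u\|_\infty^2/4)$. Hence $h_M^2=O((\log H)/H)$, as required. ∎

**Remark 2.** Let $g_t=\beta^t(2+\cos2\pi\omega t)$, with $\omega$ the golden ratio. Then $h_M=O(1/M)$. Taking $M=\lfloor N/\log N\rfloor$ and $L=N-2M-O(1)$ in (10) gives $E_{N,1}(g)\le N^{-(2-o(1))N}$. So the constant $1600$ in Theorem 3 cannot be replaced by any number below $2$.

### C. The Example Without a Margin

For (1), the splitting (9) fails because $\kappa=0$. We create a margin that lasts for a long but finite time, by passing to an odd multiple of the frequency that is unusually close to a fraction with odd denominator. This is reminiscent of the folding of polygons in [18]. The polygonal blocks used below are those of [10]. The required integers are supplied by the next lemma, proved in the Appendix.

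**Lemma 11.** *For almost every $\omega$ and every sufficiently large power of two $n$, there are an integer $M$ and odd integers $k,q$ with*
$$n^{0.99}\le M\le n,\quad\langle M\omega\rangle\le\frac1n,\qquad3\le k\le n^{1/4},\quad\frac n2<q\le n,\quad\langle kq\omega\rangle\le n^{-6/5}.$$

*Proof of Theorem 5.* We first describe a block with $D\ge13$ states. Let $\lambda\ne0$ have argument $2\pi j/D+\xi$, with $j\in\mathbb Z$ and $|\xi|\le\pi/D$. Let $\alpha=\pm2\pi/D$ have the sign of $\xi$. Choose $\tau\in[0,1/2]$ so that
$$\chi(x)=1-\tau+\tau e^{\mathrm ix}$$
satisfies $\arg\chi(\alpha)=\xi$. Since $\tau|\sin\alpha|\le|\xi|$, we have $\tau=O(D|\xi|)$. Put $r=|\lambda|/|\chi(\alpha)|$.

Let $Y_t$ be the random walk modulo $2\pi$ that starts at $0$ and has steps $2\pi j/D$ and $2\pi j/D+\alpha$, with probabilities $1-\tau$ and $\tau$. If $F$ is $2\pi$-periodic and non-negative on $(2\pi/D)\mathbb Z$, then $r^t\,\mathbb EF(Y_t)$ has positive order at most $D$. Moreover,
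$$r^t\,\mathbb Ee^{\mathrm ikY_t}=\big(re^{2\pi\mathrm ijk/D}\chi(k\alpha)\big)^t, \tag{11}$$
which equals $\lambda^t$ for $k=1$. Uniformly for $|x|\le1/2$ and $\tau\in[0,1/2]$, Taylor expansion gives
$$\log|\chi(x)|=-\tfrac12\tau(1-\tau)x^2+O(\tau x^4),\qquad\arg\chi(x)=\tau x+O(\tau|x|^3). \tag{12}$$

Now take $n,M,k,q$ from Lemma 11.

*First block.* Use $D=M$, $\lambda=e^{2\pi\mathrm i\omega}$ and
$$F(x)=k^2(1+\cos x)-(1+\cos kx).$$
This function is non-negative, because $|\cos(kx/2)|\le k|\cos(x/2)|$ for odd $k$. Write the right side of (11) as $\nu^t$. Then
$$y_t=(k^2-1)r^t+k^2\cos(2\pi\omega t)-\operatorname{Re}\nu^t$$
has order at most $M$.

Here $\tau=O(1/n)$. Put $\delta=\frac12\tau(1-\tau)\alpha^2$, so that $k^2\delta=O(n^{-2.48})$. By (12),
$$\log r=\delta+O(n^{-4.96}),\qquad\log|\nu|=(1-k^2)\delta+O(n^{-3.96}),$$
$$\arg\nu=2\pi k\omega+O(n^{-3.22})\pmod{2\pi}.$$

*Second block.* Use $D=q$, $\lambda=\nu$ and $F(x)=1-2q^{-2}+\cos x$. Since $q$ is odd, on $(2\pi/q)\mathbb Z$ we have $1+\cos x\ge1-\cos(\pi/q)\ge2q^{-2}$. Denoting the parameters of this block by primes, we find that
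$$y'_t=(1-2q^{-2})(r')^t+\operatorname{Re}\nu^t$$
has order at most $q$.

The bound on $\langle kq\omega\rangle$ gives $\xi'=O(n^{-2.2})$, and hence $\tau'=O(n^{-1.2})$. By (12), $\log r'=\log|\nu|+O(n^{-3.2})$. Thus $x=r-1$ and $x'=r'-1$ satisfy
$$k^2|x|+|x'|=O(n^{-2.48}),\qquad(k^2-1)x+x'=O(n^{-3.2}). \tag{13}$$
The second estimate says that the drifts of the two blocks cancel to first order.

*The remainder.* We have $1+\cos(2\pi\omega t)=k^{-2}(y_t+y'_t)+w_t$, where
$$k^2w_t=k^2-(k^2-1)r^t-(1-2q^{-2})(r')^t.$$
Take $L=n$ and $\gamma=n^{-1/6}$ in Lemma 10. For $l<n$ we have $l/\gamma\le n^{7/6}$, so (13) gives
$$\begin{aligned}k^2\tilde w_l&=\frac2{q^2}-\frac l\gamma\Big[(k^2-1)x+(1-2q^{-2})x'\Big]+O\big(n^{7/3}(k^2x^2+x'^2)\big)\\ &=\frac2{q^2}+O\big(n^{7/6-3.2}\big).\end{aligned}$$
This is positive for large $n$, because $q\le n$ and $7/6-3.2<-2$. Therefore
$$\operatorname{ord}(g+a\mathrm f_\rho)\le3n+6\qquad\text{for }a\ge3\Big(\frac{2n^{-1/6}}{R-1}\Big)^n.$$
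Let $n$ be the largest power of two with $3n+6\le N$. For large $N$ we have $n\ge N/7$, and the threshold for $a$ is below $N^{-N/50}$. ∎

## VII. Conclusion

A stable, rational, externally positive response that is approximable within less than $N^{-1600N}$ by $N$-state positive systems, for all large $N$, is already internally positive. For the two classes in Corollary 6, the best error is $\exp(-\Theta(N\log N))$. On these classes, the dominant-mode perturbation of [1] is optimal among all positive approximations up to the constant in the exponent, while its delay-line realization is too large by a factor of order $\log\log(1/a)$. We have not determined that constant. The rate also remains open for the exceptional frequencies in (1), and for general responses outside the two classes.

## Appendix

### A. Proof of Lemma 7

Put $Q=Q_0\det(I-zB)$, which has real coefficients, and $x=e^{-s}$. The polynomial $Q^*(z)=(z/x)^{\bar N}Q(x^2/z)$ has degree $\bar N$ and all its zeros in $|z|<x$. It satisfies $|Q^*|=|Q|$ on $|z|=x$. By the maximum principle, $|P/Q^*|\le\|u\|_{[s]}$ on $|z|\ge x$.

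We have $-\log Q(z)=\sum_{t\ge1}p_tz^t/t$, with $|p_t|\le n+\operatorname{tr}B^t$. For $z=e^{-s'+\mathrm i\vartheta}$, it follows that
$$\begin{aligned}\log\Big|\frac{Q^*(z)}{Q(z)}\Big|&=\bar N(s-s')+\log\Big|\frac{Q(e^{s'-2s+\mathrm i\vartheta})}{Q(e^{-s'+\mathrm i\vartheta})}\Big|\\ &\le\bar N(s-s')+\sum_{t\ge1}\frac{|p_t|}t\big(e^{-s't}-e^{(s'-2s)t}\big).\end{aligned}$$
Since $1-v^2\le2(1-v)$, the last bracket is at most $2(e^{-s't}-e^{-st})$. The right side is therefore at most $V_B(s')-V_B(s)$. ∎

### B. Proof of Lemma 8

Take a right eigenvector $v$ with $\|v\|_\infty=v(i_0)=1$, and let $Y_t$ be the Markov chain started at $i_0$. Then $\mathbb Ev(Y_t)=\lambda^t$, so
$$\mathbb E|v(Y_t)-\zeta^t|^2\le2-2\operatorname{Re}(\lambda\bar\zeta)^t\le2t|\lambda-\zeta|.$$
Two of $Y_0,\dots,Y_N$ always coincide. Hence every trajectory satisfies
$$\Delta_N(\zeta)^2\le2\sum_{t=0}^N|v(Y_t)-\zeta^t|^2.$$
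Taking expectations gives the claim. ∎

### C. Proof of Lemma 11

Let $\omega$ be uniform on $[0,1]$. Dirichlet's theorem gives $1\le M\le n$ with $\langle M\omega\rangle\le1/n$. The probability that some $M<n^{0.99}$ satisfies this inequality is at most $2n^{-0.01}$.

Let $\mathcal S$ be the set of products $kq$, where $k\le n^{1/4}$ and $q\in(n/2,n]$ are odd primes. By the prime number theorem, $|\mathcal S|\ge cn^{5/4}/\log^2n$. Put $\epsilon=n^{-6/5}$, let $u$ be the indicator of $\{x:\langle x\rangle\le\epsilon\}$, and let $Z=\sum_{s\in\mathcal S}u(s\omega)$. Then $\mathbb EZ=2\epsilon|\mathcal S|$.

The Fourier coefficients of $u$ satisfy $|\hat u(j)|\le\min\{2\epsilon,1/|j|\}$. For $s'\le s$ and $d=\gcd(s,s')$, this gives
$$\operatorname{Cov}\big(u(s\omega),u(s'\omega)\big)=\sum_{j\ne0}\hat u(js/d)\,\hat u(js'/d)\le C\,\frac ds\,\epsilon\log\frac1\epsilon.$$
Each $s\in\mathcal S$ has four divisors, so $\sum_{s'\le s}\gcd(s,s')/s\le4$. Hence $\operatorname{Var}Z\le C\epsilon|\mathcal S|\log n$, and Chebyshev's inequality yields
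$$\mathbb P(Z=0)=O(n^{-1/20}\log^3n).$$
Both failure probabilities are summable over powers of two, so the Borel–Cantelli lemma applies. ∎
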